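\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A path-counting proof of the percolation transition in spreading with spontaneous activation on regular trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When the nodes of a network can activate on their own as well as through their neighbours, cascades with different origins run into each other. Korchinski, Orlandi, Son and Davidsen found that this merging turns a directed-percolation transition into an undirected one. We give a short proof of their analytical result in the setting where they derived it: the stationary process with spontaneous activation probability $p>0$, on a loop-free network whose in- and out-degrees all equal $k\ge2$. The turns of a path through an avalanche alternate between two kinds, so both kinds can be given the same weight. A single number $\lambda$ then controls the transition. The critical line is $\lambda=1$. Below it, the mean avalanche size is a geometric series and the correlation length is $-1/\ln\lambda$. A quadratic identity leads to the giant component and to the exponents $\beta=\gamma=1$. We also recover the merging size, which grows as $p^{-2/3}$ along the critical line as $p\to0$. Neither neighbour generating functions nor hypergeometric asymptotics are needed.
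\end{abstract}

\maketitle

\section{Introduction}

Outbreaks of an infection~\cite{pastor} and bursts of neuronal firing~\cite{beggs} are often modelled as branching processes grown from one seed. This is reasonable if each cascade ends before the next begins. An animal reservoir or a sensory input, however, keeps supplying new seeds, and the cascades overlap. The natural object is then the causal web~\cite{webs}, a connected set of activations that may have many origins.

Korchinski, Orlandi, Son and Davidsen~\cite{kosd} studied these webs for a susceptible-infected-susceptible process with spontaneous activation. Their main analytical result concerns loop-free $k$-regular networks. It gives a critical line, shows that its exponents are those of undirected percolation, and locates the crossover from directed percolation when spontaneous activation is rare. They compute four neighbour generating functions, two of them by Bayes' theorem, and insert these into coupled equations for the avalanche size. The correlation length takes a separate calculation, in which a sum over routes is expressed through hypergeometric functions and analysed asymptotically. We are not aware of a simpler derivation in the later literature.

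The closest general theory is Kryven's treatment of weak components in directed random graphs~\cite{kryven}, which also uses coupled generating functions, extending Ref.~\cite{nsw}. On trees there is a second tradition, in which percolation is studied through the probabilities of paths. It is familiar from the Bethe lattice~\cite{fisher}, and Lyons developed it for dependent models~\cite{lyons}. Percolation of the contact process on regular trees is the subject of Ref.~\cite{fernley}.

Here we prove the result of Ref.~\cite{kosd} by starting from paths. The apparent obstacle is that a path has different weights for turning backward and forward in time. Since the two kinds of turn alternate, each weight can be replaced by their geometric mean. The total weight of the ways to extend a path is then the same number $\lambda$ in either direction, as it is in ordinary percolation on a Bethe lattice. This one observation supplies the critical line, the mean size and the correlation length, and it reduces the existence of the giant component to a quadratic equation.

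\section{Results}

\subsection{Model}

We use the process of Ref.~\cite{kosd} and write $\bar x=1-x$. A node with $m$ active parents at time $t$ is active at time $t+1$ with probability $1-\bar p\,\bar q^{\,m}$. Throughout, $k\ge2$ is fixed, $0<p<1$ and $0\le q<1$. The network is the infinite tree in which each node has $k$ parents and $k$ daughters. This is the loop-free limit in which the calculations of Ref.~\cite{kosd} are made.

A \emph{site} is a node at a given time, and $(i,t)$ is a parent of $(j,t+1)$ when $i$ is a parent of $j$. Each connected piece of this space-time graph is a copy of the tree and contains every node once. We work in one such piece. Independently, declare each site spontaneous with probability $p$ and each link transmitting with probability $q$. The stationary state is obtained by starting in the remote past. In it, a site is active exactly when a directed path of transmitting links, possibly of length zero, leads to it from a spontaneous site. The parents of a site have disjoint ancestries, so the active fraction $\Phi$ satisfies
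\begin{equation}
\Phi=1-\bar p\,(1-q\Phi)^k. \label{eq:phi}
\end{equation}
The branching ratio $\sigma$ is the mean number of active daughters of an active site. The merging number $\sigma_m$ is the mean number of other active parents of an active site, given that one specified parent is active.

An \emph{avalanche} is a connected component of active sites, where links count whether or not they transmit. A \emph{root} is an active site with no active parent. Fix a site $o$, condition on its being active, and let $s$ be the size of its avalanche. The giant fraction is $g=\Phi\theta$, where $\theta=\Prob(s=\infty)$. The mean finite size and the susceptibility are
\begin{equation}
\langle s\rangle_n=\E[s;\,s<\infty],\qquad \chi=\frac{\langle s\rangle_n}{\E[1/s]}.
\end{equation}
Thus $\chi$ is the mean of $s^2$ when finite avalanches are sampled instead of sites. The size cut-off $s_\xi$ is defined by $\limsup_{n}\Prob(s=n)^{1/n}=e^{-1/s_\xi}$.

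Let $G(n,t)$ be the mean number of sites of the avalanche at distance $n$ from $o$ and at time offset $t$. As in Ref.~\cite{kosd}, the isotropic, perpendicular and descendant correlation lengths $\xi$, $\xi_\perp$ and $\xi_d$ are the inverse exponential decay rates in $n$ of $\sum_tG(n,t)$, $G(2n,0)$ and $G(n,n)$. The length associated with returns to the same node is zero, because no avalanche contains a node twice.

We write $u\simeq v$ if $u/v\to1$, and $u\sim v$ if $u/v$ tends to a positive constant. We write $u\asymp v$ if $u/v$ stays between positive constants, which can be chosen uniformly for $(p,q)$ in a compact set.

\subsection{Analytical results}

Given that $j$ specified parents of a site are active, the site is active with probability
\begin{equation}
a_j=1-\bar p\,\bar q^{\,j}(1-q\Phi)^{k-j}. \label{eq:aj}
\end{equation}
In particular $a_0=\Phi$ and $\sigma=ka_1$. Define
\begin{equation}
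\rho=(k-1)\sqrt{a_0a_2},\qquad \lambda=\sigma+\rho. \label{eq:lambda}
\end{equation}
The result of Ref.~\cite{kosd} can now be stated as follows.

\medskip
\noindent\textbf{Theorem.} The following hold for the stationary process on the loop-free $k$-regular network, with $k\ge2$, $0<p<1$ and $0\le q<1$.

(i) \emph{Critical line.} We have $g>0$ if and only if $\lambda>1$. The set $\lambda=1$ is the graph of a decreasing function $q_c(p)$, which runs from $q_c(0^+)=1/k$ to $q_c=0$ at $p=1/(2k-1)$. It is equivalently described by
\begin{equation}
k(1-\sigma)^2=(k-1)\sigma\sigma_m,\qquad \sigma<1. \label{eq:line}
\end{equation}
The active fraction is analytic across this line. For $\lambda<1$,
\begin{equation}
\langle s\rangle_n=\frac{1-\frac{\sigma}{k}(\sigma-\sigma_m)}{(1-\sigma)^2-\frac{k-1}{k}\sigma\sigma_m}. \label{eq:mean}
\end{equation}

(ii) \emph{Undirected exponents.} Put $\delta=\lambda-1$. As $(p,q)$ approaches a point of the line, $g\sim\delta$ on the side $\delta>0$, and on both sides
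\begin{equation}
\langle s\rangle_n\sim\chi\sim|\delta|^{-1},\qquad s_\xi\sim\delta^{-2}.
\end{equation}
Here $\delta\sim q-q_c$ at fixed $p$, and $\delta\sim p-p_c$ at fixed $q$. On the line, $\Prob(s>n)\sim n^{-1/2}$ as $n\to\infty$.

(iii) \emph{Directed limit.} The probability that the avalanche of a given root has $n$ sites and no other root is $\sim n^{-3/2}e^{-n/s_m}$ as $n\to\infty$, with $s_m$ given by Eq.~(\ref{eq:sm}). As $p\to0$ along the critical line,
\begin{align}
\Big(\frac1k-q_c\Big)^3&\simeq\frac{(k-1)^2(2k-1)}{k^5}\,p, \label{eq:cubic}\\
s_m&\simeq\frac{2(k-1)}{3k^3}\Big(\frac1k-q_c\Big)^{-2}\sim p^{-2/3}. \label{eq:merge}
\end{align}
If $p\to0$ and $q\to1/k$ with $\frac1k-q\ge c\,(\frac1k-q_c)$ for a fixed $c>1$, then
\begin{equation}
\chi\simeq\frac{(k-1)/k^4}{(\frac1k-q)^3-(\frac1k-q_c)^3}. \label{eq:cross}
\end{equation}

(iv) \emph{Correlation lengths.} For $\lambda<1$,
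\begin{equation}
\xi=2\xi_\perp=-\frac1{\ln\lambda},\qquad \xi_d=-\frac1{\ln\sigma}.
\end{equation}
Hence $\xi$ and $\xi_\perp$ diverge as $|\delta|^{-1}$ at the critical line, while $\xi_d$ stays finite.
\medskip

Parts (ii) and (iv) give $\beta=\gamma=\nu=1$, the values for undirected percolation on a Bethe lattice with distance measured along the network. The tail $n^{-1/2}=n^{2-\tau}$ is the cumulative form of $\tau=5/2$, a value obtained numerically in Ref.~\cite{kosd}. Part (iii) contains the directed exponents $\tau_{DP}=3/2$ and $\gamma_{DP}=3$, together with the scales at which they cease to apply.

To see where $\lambda$ comes from, follow an active path away from $o$. It can go straight on in $k$ ways, each of weight $a_1$, or reverse its direction in time in $k-1$ ways. A reversal has weight $a_0a_2/a_1$ at a site with two parents on the path, and weight $a_1$ at a site with two daughters on it. These reversals alternate, and the geometric mean of their weights is $\sqrt{a_0a_2}$. Going straight therefore contributes $\sigma$, and turning contributes $\rho$.

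Appendix~\ref{app:paths} makes this exact and sums over paths. Appendix~\ref{app:giant} treats the giant component and completes (i) and (ii). Appendices~\ref{app:limit} and \ref{app:corr} prove (iii) and (iv).

\section{Discussion}

\subsection{Relation to earlier derivations}

Several ingredients are already in Ref.~\cite{kosd}. Its calculation of the correlation length uses the path weights before symmetrization, and $\lambda$ emerges there, in other notation, at the end of the hypergeometric analysis. Our count of singly rooted avalanches is the same as theirs. The probabilities $y_\pm$ of Appendix~\ref{app:giant} are the complements of their two branch generating functions. A threshold built from a sum of a straight term and a geometric mean also occurs in Ref.~\cite{kryven}.

The saving comes from introducing $\lambda$ first. The distribution of the number of active parents is never computed, and the nonlinear part of the branch equations is only bounded. The route enumeration and its special-function asymptotics are replaced by the Cauchy--Schwarz inequality. Moreover, $\lambda$ visibly increases with $p$ and $q$. This proves that the transition is unique and is crossed with nonzero slope, a property that is asserted in Ref.~\cite{kosd} and is needed for the exponents.

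The general devices we use are standard. Equation~(\ref{eq:product}) is an instance of the factorization of Bayesian networks on trees~\cite{pearl}. The symmetrization amounts to weighting the types of a branching process by a Perron eigenvector~\cite{harris}. The marks in Appendix~\ref{app:giant} are the ghost field of percolation theory~\cite{ab}, and Eq.~(\ref{eq:euler}) is proved by mass transport~\cite{haggstrom}.

\subsection{Scope}

The proof concerns the loop-free regular network. It does not address the simulations of Ref.~\cite{kosd} on other topologies, or the finite-size and duration exponents measured there. We also do not rederive the shapes of the Widom line and the line $\sigma=1$, which depend only on Eqs.~(\ref{eq:phi}) and (\ref{eq:aj}). Part (i) does show why the usual diagnostics miss the transition: on the critical line the branching ratio is below one and the dynamic susceptibility $\partial\Phi/\partial p$ is finite.

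\section{Conclusions}

On a loop-free regular network, spontaneous activation lets paths through an avalanche turn back and forth in time. This adds a turning weight $\rho$ to the branching ratio, and the transition occurs at $\sigma+\rho=1$. Because $\rho$ is of order $\sqrt\Phi$ near the directed limit, weak driving moves the threshold by an amount of order $p^{1/3}$. At every point of the critical line with $p>0$, the exponents in parts (ii) and (iv) are those of undirected percolation.

\appendix

\section{Path weights}\label{app:paths}

\subsection{Probability of an active set}

Let $A$ be a finite connected set of sites, and let $j(v)$ be the number of parents of $v$ in $A$. Then, without any conditioning,
\begin{equation}
\Prob(A\text{ is active})=\prod_{v\in A}a_{j(v)}. \label{eq:product}
\end{equation}
To prove this, let $E_v$ be the event that $v$ is spontaneous, or has a transmitting link from a parent in $A$, or has one from an active parent outside $A$. If $A$ is active, all the $E_v$ occur. The converse follows by going through $A$ in time order. Distinct neighbours of $A$ lie in distinct components of its complement, and the ancestry of an outside parent lies in that parent's component. The $E_v$ are therefore independent, with probabilities $a_{j(v)}$.

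The set $A$ is a whole avalanche if, in addition, its outside parents and its $(k-1)|A|+1$ outside daughters are inactive. By the same independence, this has probability
\begin{equation}
\bar a_1^{\,(k-1)|A|+1}\prod_{v\in A}\bar\Phi^{\,k-j(v)}\big(1-\bar p\,\bar q^{\,j(v)}\big). \label{eq:exact}
\end{equation}

Put $\kappa=\sqrt{a_0a_2}/a_1$. Attaching a daughter or a first parent to a site of $A$ multiplies (\ref{eq:product}) by $a_1$. Attaching a second parent multiplies it by $a_0a_2/a_1=a_1\kappa^2$. In particular $\sigma_m=(k-1)a_1\kappa^2$, so
\begin{equation}
\rho\kappa=\sigma_m,\qquad \rho/\kappa=\tfrac{k-1}{k}\sigma,\qquad \rho^2=\tfrac{k-1}{k}\sigma\sigma_m. \label{eq:dict}
\end{equation}

\subsection{The mean avalanche size}

Describe a path of length $n\ge1$ from $o$ by its steps $d_1,\dots,d_n$, with $+1$ for a step to a daughter and $-1$ for a step to a parent. Suppose that there are $r$ turns (changes of sign), of which $m$ go from $+1$ to $-1$. Given that $o$ is active, the path is active with probability $a_1^n\kappa^{2m}$. The two kinds of turn alternate, so $2m=r+(d_1-d_n)/2$. There are $k^{n-r}(k-1)^r$ paths with these steps, and the mean number of active ones is therefore
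\begin{equation}
\sigma^{\,n-r}\rho^{\,r}\kappa^{(d_1-d_n)/2}. \label{eq:weight}
\end{equation}

Every site is reached from $o$ by one path, so $\E[s]-1$ is the sum of (\ref{eq:weight}) over all step sequences. Let $\lambda<1$. Summing over the lengths of the $r+1$ straight runs gives $\sigma\rho^r/(1-\sigma)^{r+1}$. Summing the last factor over $d_1$ gives $2$ for even $r$ and $\kappa+\kappa^{-1}$ for odd $r$. Since $\rho<1-\sigma$, the series in $r$ converges, and
\begin{equation*}
\E[s]=1+\sigma\,\frac{2(1-\sigma)+\rho\kappa+\rho/\kappa}{(1-\sigma)^2-\rho^2}.
\end{equation*}
By (\ref{eq:dict}), this is Eq.~(\ref{eq:mean}), and the condition $\rho=1-\sigma$ is Eq.~(\ref{eq:line}).

\subsection{Phase diagram}

As a function of $\Phi\in[0,1]$, the right side of (\ref{eq:phi}) is concave, positive at $0$ and less than one at $1$. It thus has one fixed point, at which its slope is less than one. By the implicit function theorem, $\Phi$ is analytic in $(p,q)$, also at $q=0$, and has positive partial derivatives. By (\ref{eq:aj}) and (\ref{eq:lambda}), the same holds for each $a_j$ and for $\lambda$.

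At $q=0$ we have $\lambda=(2k-1)p$. At $q=1/k$ we have $\lambda>ka_1>kq=1$. So $\lambda=1$ defines a decreasing function $q_c(p)<1/k$ on $0<p\le1/(2k-1)$, and $\delta$ vanishes linearly in either parameter. For fixed $q<1/k$, the inequality $\Phi\le p+kq\Phi$ shows that $\Phi\to0$ and $\lambda\to kq<1$ as $p\to0$. Hence $q_c(0^+)=1/k$.

\section{The giant component}\label{app:giant}

\subsection{A quadratic identity}

Mark each site independently with probability $h\in(0,1)$. The avalanche of $o$ contains a mark with probability
\begin{equation*}
M(h)=1-\sum_{n\ge1}\Prob(s=n)(1-h)^n,
\end{equation*}
and $M(0^+)=\theta$. For neighbours $v,w$, the \emph{branch} $(v,w)$ is the set of sites joined to $w$ by active paths avoiding $v$. It is empty if $w$ is inactive. Given that $v$ and $w$ are active, let $y_+$ or $y_-$ be the probability that this branch contains a mark, according as $w$ is a daughter or a parent of $v$.

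Given the states of $w$ and its neighbours $z$, the branches $(w,z)$ are independent, and each has the law it has given only the states of $w$ and $z$. Indeed, attach the random choice on each link to its daughter end. The conditioning then splits into one condition on the choices at $w$ and one on the choices in each component of the tree with $w$ removed. Similarly, given that $o$ is active, the two sides of a link from $o$ to a daughter are independent, so
\begin{equation}
1-M=(1-y_-)(1-a_1y_+). \label{eq:M}
\end{equation}

Now condition on $v$ and $w$ being active, and let $N$ count the neighbours $z\ne v$ of $w$ for which $(w,z)$ contains a mark. The branch $(v,w)$ contains a mark when $w$ is marked or $N\ge1$. Thus $y_\pm=h+\E N-R_\pm$, where
\begin{equation*}
R_\pm=\E\max(N-1,0)+h\,\Prob(N\ge1).
\end{equation*}
The attachment rules of Appendix~\ref{app:paths} give $\E N$, and we obtain
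\begin{equation}
y_\pm=h+\sigma y_\pm+\rho\kappa^{\pm1}y_\mp-R_\pm. \label{eq:pair}
\end{equation}
Put $X=y_++\kappa y_-$ and $R=R_++\kappa R_-$. Adding the two equations with these weights leaves
\begin{equation}
R=(1+\kappa)h+\delta X. \label{eq:quad}
\end{equation}

We claim that $R\asymp X^2$. For the upper bound, use $R_\pm\le\E\binom N2+h\,\E N$, the independence of the branches and $h\le y_+$. For the lower bound, use $R_\pm\ge\Prob(N\ge2)$. Two fixed daughters of $w$ give $R_+\ge a_1^2y_+^2$, and two fixed parents give $R_-\ge a_0a_2y_-^2$.

Write $R=BX^2$ with $B\asymp1$. Equation~(\ref{eq:M}) gives $M\asymp X$, and $X$ is the positive root of (\ref{eq:quad}). Hence
\begin{equation}
M\asymp X=\frac{\delta+\sqrt{\delta^2+4(1+\kappa)Bh}}{2B}. \label{eq:root}
\end{equation}
Letting $h\to0$ shows that $\theta=0$ for $\delta\le0$ and $\theta\asymp\delta$ for $\delta>0$. This completes (i) and already gives $\beta=1$.

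\subsection{Critical exponents}

We next sharpen (\ref{eq:root}) near a fixed point of the critical line. We have $\max(N-1,0)=\sum_{j\ge2}(-1)^j\binom Nj$, and $\E\binom Nj$ is a homogeneous polynomial of degree $j$ in $y_\pm$. So $R_\pm$ are polynomials in $y_+,y_-,h$ with no terms of degree less than two, and their coefficients are analytic in $(p,q)$. With $Y=y_+-\kappa y_-$, the other combination of Eqs.~(\ref{eq:pair}) reads
\begin{equation*}
(1-\sigma+\rho)Y=(1-\kappa)h-R_++\kappa R_-.
\end{equation*}
On the line, $1-\sigma+\rho=2\rho>0$. The implicit function theorem therefore solves this equation and (\ref{eq:quad}) for $Y$ and $h$ as analytic functions of $(X,p,q)$ that vanish at $X=0$. By (\ref{eq:root}), the actual probabilities lie on this local solution when $h$ is small and $(p,q)$ is near the chosen point.

On the local solution, $R=B_0X^2+O(X^3)$ and $M=B_1X+O(X^2)$. Letting $h\to0$ at the critical point, the bounds $R\asymp X^2$ and $M\asymp X$ force $B_0,B_1>0$. We may thus use $M$ as the variable in place of $X$, and (\ref{eq:quad}) becomes
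\begin{equation}
h=f(M)=-c_1\delta\,M+c_2M^2+O(M^3). \label{eq:state}
\end{equation}
Here $f$ is analytic in $(M,p,q)$, and $c_1,c_2$ are positive at and near the critical point.

For $\delta>0$, the number $\theta$ is a small positive zero of $f$, so $\theta\simeq c_1\delta/c_2$. For $\delta<0$ it is zero. In both cases
\begin{equation*}
\langle s\rangle_n=M'(0^+)=\frac1{f'(\theta)}\simeq\frac1{c_1|\delta|}.
\end{equation*}
The normalization $\E[1/s]$ is positive and continuous in $(p,q)$, by (\ref{eq:exact}) and because sizes above $n$ contribute at most $1/n$. Hence $\chi\sim|\delta|^{-1}$ as well.

The two statements on the size distribution each use one textbook fact. For $\delta\ne0$, the function $f$ has a nondegenerate local minimum with value $h_*\simeq-c_1^2\delta^2/(4c_2)$, attained to the left of $\theta$. So $M(h)$ continues analytically along the real axis down to $h_*$, where its derivative diverges. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence~\cite{fs}. The radius of $\sum_n\Prob(s=n)x^n$ is therefore $1-h_*$, and $s_\xi=1/\ln(1-h_*)\sim\delta^{-2}$.

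For $\delta=0$, Eq.~(\ref{eq:state}) gives
\begin{equation*}
\sum_{n\ge0}\Prob(s>n)(1-h)^n=\frac{M}{h}\simeq(c_2h)^{-1/2}.
\end{equation*}
Karamata's theorem says that if $u_n\ge0$ is monotone and $\sum_nu_n(1-h)^n\simeq Ch^{-1/2}$ as $h\to0$, then $u_n\simeq C(\pi n)^{-1/2}$~\cite{feller}. Thus $\Prob(s>n)\simeq(\pi c_2n)^{-1/2}$, which completes (ii).

\section{The directed limit}\label{app:limit}

\subsection{Phase curve scaling}

Let $p\to0$ and $\epsilon=1-kq\to0$ with $q\le q_c(p)$. Since $(k-1)\Phi\le\rho\le1-\sigma\le\epsilon$, we have $\Phi\to0$. Hence $a_2\to(2k-1)/k^2$ and
\begin{equation*}
\rho^2\simeq K\Phi,\qquad K=(k-1)^2(2k-1)/k^2.
\end{equation*}
In particular $\Phi=O(\epsilon^2)$. Expanding (\ref{eq:phi}) and (\ref{eq:aj}) gives $p=\epsilon\Phi+O(\Phi^2)$ and $a_1=q+O(\Phi)$. Therefore
\begin{equation}
1-\sigma\simeq\epsilon,\qquad \rho^2\simeq Kp/\epsilon. \label{eq:small}
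\end{equation}
On the critical line $\rho=1-\sigma$, so $\epsilon^3\simeq Kp$. This is Eq.~(\ref{eq:cubic}).

For the susceptibility we need the identity
\begin{equation}
\E[1/s]=1-\sigma\qquad(\lambda\le1). \label{eq:euler}
\end{equation}
Let each site $v$ of an avalanche divide a mass equal to its number of active daughters evenly among the sites of that avalanche. The mean mass sent from $v$ to $u$ depends only on the step sequence of the path from $v$ to $u$. Equally many paths with a given sequence start and end at $o$, namely $k^{n-r}(k-1)^r$. So $o$ sends and receives the same mean mass. Given that it is active, it sends $\sigma$ on average. It receives $(s-1)/s$, because its avalanche has $s-1$ links. This proves (\ref{eq:euler}).

In the present limit, the numerator of (\ref{eq:mean}) tends to $1-1/k$. Under the condition stated in (iii), Eqs.~(\ref{eq:small}) and (\ref{eq:euler}) give $\chi\simeq(1-1/k)/(\epsilon^3-Kp)$. Together with (\ref{eq:cubic}), this is Eq.~(\ref{eq:cross}).

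\subsection{Mergeless avalanches}

An avalanche with $n$ sites has $n-1$ links. If it has one root, every other site has exactly one active parent. The possible shapes are then the $k$-ary trees with $n$ vertices, of which there are $\frac1n\binom{kn}{n-1}$~\cite{gkp}. Put $a_*=\bar\Phi^{\,k-1}(1-\bar p\,\bar q)$. By (\ref{eq:exact}) and Stirling's formula, the probability in (iii) is
\begin{equation*}
\frac1n\binom{kn}{n-1}a_*^{\,n-1}\bar a_1^{\,(k-1)n+1}\sim n^{-3/2}e^{-n/s_m},
\end{equation*}
where
\begin{equation}
\frac1{s_m}=\ln\frac{a_1}{a_*}-\ln\sigma-(k-1)\ln\Big(1+\frac{1-\sigma}{k-1}\Big). \label{eq:sm}
\end{equation}

Let $p\to0$ along the critical line. By Taylor expansion and (\ref{eq:small}), the last two terms together are $\simeq k\epsilon^2/[2(k-1)]$. The quantity $1-a_*/a_1$ is the probability that an active daughter of an active site has another active parent. By inclusion--exclusion it equals $\sigma_m+O(\Phi^2)$. Hence, by (\ref{eq:dict}), the first term is $\simeq\sigma_m\simeq k\epsilon^2/(k-1)$. Adding the two contributions gives $1/s_m\simeq3k\epsilon^2/[2(k-1)]$, which is Eq.~(\ref{eq:merge}).

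\section{Correlation length}\label{app:corr}

Consider a walk with steps $d_i=\pm1$ that starts in a uniformly random direction and turns at each later step independently with probability $\rho/\lambda$. Call its law $Q$. The weight (\ref{eq:weight}) equals $2\sigma\lambda^{n-1}\kappa^{(d_1-d_n)/2}\,Q(d_1,\dots,d_n)$, so
\begin{equation*}
G(n,t)\asymp\lambda^n\,Q(d_1+\dots+d_n=t).
\end{equation*}
Summing over $t$ gives $\xi=-1/\ln\lambda$.

Now take a walk of $2n$ steps. With probability $\rho/\lambda$ it turns at its midpoint. Given this and the value of $d_{n+1}$, the sequences $(-d_n,\dots,-d_1)$ and $(d_{n+1},\dots,d_{2n})$ are independent and have the same law. Their sums take at most $n$ values, so by the Cauchy--Schwarz inequality they agree with probability at least $1/n$. Thus
\begin{equation*}
\frac{\rho}{\lambda n}\le Q(d_1+\dots+d_{2n}=0)\le1,
\end{equation*}
and $\xi_\perp=-1/\ln\lambda^2$. Finally, (\ref{eq:weight}) gives $G(n,n)=\sigma^n$, so $\xi_d=-1/\ln\sigma$. This stays finite at the critical line, where $\sigma=1-\rho<1$. Part (iv) follows, and the theorem is proved.

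\end{document}
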